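\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Horizon-free sequential decomposition for approximate equilibria of repeated games with static dependent types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a $T$-period game in which $N$ players with static, arbitrarily correlated private types take public actions and collect general-sum, possibly time-varying rewards in $[0,1]$. The sequential decomposition of Vasal has $T$ backward steps. It yields a perfect Bayesian equilibrium provided that a fixed-point equation is solvable at each step, which can fail. We give a backward-forward methodology that always succeeds and whose number of backward steps is bounded independently of $T$, at the price of an approximation. For fixed finite sets of players, types and actions, it uses $O(\eps^{-5})$ steps to produce strategies and Kreps--Wilson consistent beliefs under which no deviation, from any information set, gains more than $\eps T$. The number of arithmetic operations is linear in $T$ and polynomial in $1/\eps$. For time-invariant rewards it is polynomial in $1/\eps$ alone. With $O(\log T)$ steps for fixed $\eps$, the gain is at most $\eps$ times the number of remaining periods. Players signal at most once per backward step, whereas exact equilibria can require signaling in $\Omega(T)$ periods.
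\end{abstract}

\section{Introduction}

When agents with private information meet repeatedly, an action both earns a reward and tells the others something. Firms that know their own costs, bidders with related estimates of a resource, and devices that share a channel all face this trade-off, often over a very large number of periods. A perfect Bayesian equilibrium (PBE) of such a game specifies actions and beliefs after every history. The number of histories is exponential in the horizon $T$, so methods that work on the game tree, such as~\cite{KCW}, are limited to short horizons.

Sequential decomposition replaces the history by a common belief. Authors in~\cite{VSA,OTT} developed it for independent types. Vasal in~\cite[Theorem~1]{Va18} treated static correlated types. He showed that if a certain fixed-point equation has a solution for every period and every common belief, then a backward recursion of $T$ steps, followed by a forward recursion, gives a PBE that is \emph{structured}, i.e.\ depends on past actions only through the common belief. Authors in~\cite{TOT,HA} extended the approach to richer information structures, again with one fixed-point equation per period. Both the existence of a solution and the cost of finding one were left open in~\cite{Va18}. Existence was announced in~\cite{Va20} for independent types, but authors in~\cite{Tang23,Tang24} gave games with no belief-based equilibrium. Remark~\ref{rem:none} adapts their idea to static types.

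A second line of work asks how often information has to be transmitted in a long game. It begins with the zero-sum theory~\cite{AM,MZ}. For undiscounted two-player games with one informed player, Hart in~\cite{Hart} characterized the Nash equilibrium payoffs, and authors in~\cite{SST} proved that an equilibrium exists. The results closest to ours are those of P\k{e}ski~\cite{Pe08,Pe14}. He showed that, for patient players, all Nash payoffs are approximated by sequential equilibria that reveal information finitely many times. The result of~\cite{Pe14} assumes that each player's reward depends only on its own type and the actions, and that there is an open set of belief-free equilibria.

In this paper, we work in the full model of~\cite{Va18}, with rewards scaled to $[0,1]$, and we allow a deviation to gain $\eps T$. For fixed numbers of players, types and actions, we improve on~\cite[Theorem~1]{Va18} in three respects.
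\begin{enumerate}
\item There is no existence hypothesis, and the beliefs are consistent in the sense of Kreps and Wilson~\cite{KW}.
\item The number of backward steps, and of periods in which anyone signals, falls from $T$ to $O(\eps^{-5})$. If the gain must be at most $\eps$ per \emph{remaining} period, it is logarithmic in $T$.
\item The whole computation is bounded. For time-invariant rewards it takes $\poly(1/\eps)$ arithmetic operations, whatever the horizon.
\end{enumerate}
Our equilibria are approximate and use more than the common belief, so the theorem of~\cite{Va18} is not a special case of ours. Theorem~\ref{thm:lower} shows that no horizon-free bound on signaling holds for exact equilibria. In comparison with~\cite{Pe14}, we need no structural assumption on the rewards and our bounds are explicit, but we construct one approximate equilibrium and do not characterize the set of payoffs. We know of no earlier horizon-free bound for general-sum games in this generality.

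The main contribution is a reduction of the long game to a short \emph{talk game} that preserves incentives after every history. Several of its ingredients are classical. Alternating communication with deterministic play comes from~\cite{AM,Hart}, and talking in turns is as in~\cite{AH}. Controlling all types of a player at once is the use of Blackwell's approachability~\cite{Bl} made in~\cite{AM}. We implement it by the gradient method of~\cite{Zi}, comparing actual with virtual rewards in the spirit of~\cite{BS}. The talk game is solved by discretizing a set-valued recursion of the kind used in~\cite{APS,CK}, and we claim no novelty for that step. The new device is a response to deviations that lets the talk run ahead of the play.

Section~\ref{sec:model} states the model and Section~\ref{sec:struct} builds the talk game. Section~\ref{sec:main} gives the two recursions and the theorems. Remarks and a conclusion follow in Sections~\ref{sec:remarks} and~\ref{sec:concl}. Proofs are in the appendices.

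\subsection{Notation}
Superscripts index players, $-i$ stands for the players other than $i$, and $a_{1:t}=(a_1,\dots,a_t)$. The random type and action profiles are $X$ and $A_t$. The set of distributions on a finite set $\mathcal Y$ is $\Delta(\mathcal Y)$. Rewards are extended multilinearly to profiles of independent mixed actions. The constants in $O(\cdot)$, and the coefficients and degrees in $\poly(\cdot)$, depend only on the numbers of players, types and actions. Comparisons and rounding count as arithmetic operations. Ties are broken by a fixed rule.

\section{General model}\label{sec:model}
Player $i\in\{1,\dots,N\}$ has a finite type set $\cX^i$ and a finite action set $\cA^i$. The product sets are $\cX$ and $\cA$. The profile $X$ is drawn once from $Q\in\Delta(\cX)$, and player $i$ learns $X^i$. Every type has positive marginal probability, but $Q$ need not have full support. Each player has at least two actions, one of which is labeled $0$.\footnote{A player with a single action can be removed by averaging the rewards over its type, given the other types.}

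In period $t=1,\dots,T$ the players act simultaneously, with $A^i_t\sim\beta_t^i(\cdot|a_{1:t-1},x^i)$, and the actions then become public. Nothing else is observed. Player $i$ maximizes the expectation of
\begin{equation}
\sum_{t=1}^T R_t^i(X,A_t),\qquad R_t^i:\cX\times\cA\to[0,1].
\end{equation}
The rewards are \emph{time-invariant} if $R_t$ does not depend on $t$.

\section{Structural Results}\label{sec:struct}
Fix $\eps\in(0,1]$ and put
\begin{equation}
G=\lceil 12/\eps\rceil,\qquad \kappa=1/G,\qquad \eta=\kappa^2/|\cX|,\qquad H=2|\cX|G^3.
\end{equation}

\subsection{Reports and scripts}
A \emph{report} is a point of $\Delta(\cX)$ whose coordinates are multiples of $1/(G|\cX|)$. Let $\Lambda$ be the set of reports. Every point of $\Delta(\cX)$ is within $\ell_1$ distance $\kappa$ of $\Lambda$. Let $b=\max\{1,\lceil\log_2|\Lambda|\rceil\}=O(\log G)$. Fix a map from $\{0,1\}^b$ onto $\Lambda$, and for each report fix one preimage, its \emph{code word}. Put
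\begin{equation}
L_0=\max\{N(b+1)G,\ N|\cX|G^2,\ |\cA|G\}=O(G^2).
\end{equation}

A report need not be anyone's belief. By reporting $\lambda^i$, player $i$ asks to be treated as if its reward were $\sum_x\lambda^i(x)R^i_t(x,\cdot)$. The next lemma provides an approximate equilibrium of the reported game and a deterministic imitation of it.

\begin{lemma}\label{lem:script}
Let $\lambda=(\lambda^1,\dots,\lambda^N)\in\Lambda^N$. For every $t$ there is $\alpha_t(\lambda)\in\prod_i\Delta(\cA^i)$ such that, for all $i$ and $a^i$,
\begin{equation}\label{eq:nash}
\sum_x\lambda^i(x)\big[R^i_t(x,a^i,\alpha_t^{-i}(\lambda))-R^i_t(x,\alpha_t(\lambda))\big]\le\kappa .
\end{equation}
For every interval $I$ of $L\ge L_0$ periods there is a \emph{script} $(\bar a_t(\lambda))_{t\in I}$ of pure profiles such that, for all $i$ and $x$,
\begin{equation}\label{eq:script}
\Big|\sum_{t\in I}\big[R^i_t(x,\bar a_t(\lambda))-R^i_t(x,\alpha_t(\lambda))\big]\Big|\le\kappa L .
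\end{equation}
On $I$, these objects and the sums $\sum_{t\in I}R^i_t(x,\alpha_t(\lambda))$ can be computed for all $\lambda$ in $L\cdot\poly(1/\eps)$ operations, and in $\poly(1/\eps)$ operations if the rewards are time-invariant.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:script}.
\end{IEEEproof}

\subsection{The talk game}
A \emph{calendar} divides the horizon into $K\ge0$ consecutive \emph{blocks} $I_1,\dots,I_K$ of lengths $L_1\ge\dots\ge L_K\ge L_0$, followed by a \emph{tail} of $n\ge0$ periods. Write $T_k=L_k+\dots+L_K+n$. We fix scripts for each block.

The talk game has the same players, types and prior as the original game. It has
\begin{equation}
D=KNb+n
\end{equation}
\emph{steps}, and all moves are public. It starts with $K$ \emph{rounds}. In round $k$, players $1,\dots,N$ take one \emph{turn} each, in this order. A turn consists of $b$ steps, in each of which its owner announces one bit and the other players have a single dummy move. The bits of round $k$ determine a report profile $\lambda_k\in\Lambda^N$. At the last step of the round, player $i$ receives
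\begin{equation}
g_k^i(x,\lambda_k)=\sum_{t\in I_k}R_t^i(x,\alpha_t(\lambda_k)).
\end{equation}
The other steps of the round pay nothing. The final $n$ steps are the tail periods, with their original actions and rewards.

We write $c$ for the profile of moves at a step. The \emph{position} $s$ is the string of bits announced so far in the current round, and is empty in the tail. The reward at step $d$ then has the form $r_d^i(x,s,c)$. Put $W_d=T_k$ if step $d$ is in round $k$, put $W_d=D-d+1$ in the tail, and put $W_{D+1}=0$. Then $0\le r^i_d\le W_d-W_{d+1}$.

\section{Sequential decomposition of the repeated game}\label{sec:main}
\subsection{Solution concept: approximate PBE}
An assessment $(\beta,\mu)$ consists of a strategy profile and beliefs $\mu^i_t(\cdot|a_{1:t-1},x^i)\in\Delta(\cX^{-i})$. It is \emph{consistent}~\cite{KW} if it is a pointwise limit of fully mixed profiles together with their Bayesian beliefs.

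\begin{definition}
The \emph{deviation gain} of $(\beta,\mu)$ in period $t$ is
\begin{equation}
\Gamma_t=\max_{i,\,a_{1:t-1},\,x^i,\,\hat\beta^i}\Big(\E^{\hat\beta^i\beta^{-i},\mu}\{J\,|\,a_{1:t-1},x^i\}-\E^{\beta,\mu}\{J\,|\,a_{1:t-1},x^i\}\Big),
\end{equation}
where $J=\sum_{t'=t}^TR^i_{t'}(X,A_{t'})$. The profile $\beta$ \emph{signals at most $S$ times} if, along every $a_{1:T}$, there are at most $S$ periods in which some $\beta^i_t(\cdot|a_{1:t-1},x^i)$ depends on $x^i$.
\end{definition}

The maximum covers all histories, on or off the path, and deviations in any number of periods. A consistent assessment with $\Gamma_t=0$ for all $t$ is a sequential equilibrium, and hence a PBE. The requirements $\Gamma_t\le\eps T$ and $\Gamma_t\le\eps(T-t+1)$ are the ex ante and the contemporaneous forms of perfect $\eps$-equilibrium for average rewards~\cite{Ra,MPS}.

\subsection{Backward Recursion}
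The backward recursion runs on the talk game. Put
\begin{equation}
B=\max_i|\cA^i|,\quad p=4DG(6ND+B),\quad P=p^2,\quad \tau=\frac{\kappa}{4D},\quad \vartheta=1+\frac1P .
\end{equation}
A \emph{grid prescription} $\gamma$ at step $d$ assigns to each type $x^j$ of each player $j$ a distribution $\gamma^j(\cdot|x^j)$ on its moves, all of whose entries are positive multiples of $1/P$.

A \emph{label} at step $d$ is an array $m=(m^j(x^j))_{j,x^j}$ of integers in $[0,(d-1)P^2]$. It represents the common belief $\pi_m(x)\propto Q(x)\prod_j\vartheta^{-m^j(x^j)}$, and it is updated by
\begin{equation}\label{eq:F}
F(m,\gamma,c)^j(x^j)=m^j(x^j)+\min\{e\in\mathbb Z_{\ge0}:\vartheta^{-e}\le\gamma^j(c^j|x^j)\}.
\end{equation}
The increment is at most $P^2$, because $\vartheta^{P^2}\ge P$. A \emph{promise} at step $d$ is an array $v=(v^i(x^i))_{i,x^i}$ with entries in $\{0,W_d/P,2W_d/P,\dots,W_d\}$. We define sets $\cS_d$ of triples $(s,m,v)$ as follows.
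\begin{enumerate}
\item $\cS_{D+1}$ consists of all triples with the empty position, any label, and $v=0$.
\item For $d=D,\dots,1$, a triple $(s,m,v)$ belongs to $\cS_d$ if there are a grid prescription $\gamma$ and promises $(v_c)_c$ with the following two properties. First, $(s_c,F(m,\gamma,c),v_c)\in\cS_{d+1}$ for every $c$, where $s_c$ is the next position. Second, for all $i$ and $x^i$,
\begin{equation}\label{eq:ic}
\max_{c^i}U^i(x^i,c^i)-\tau W_d\ \le\ v^i(x^i)\ \le\ \sum_{c^i}\gamma^i(c^i|x^i)U^i(x^i,c^i)+\tau W_d,
\end{equation}
where
\begin{equation}\label{eq:U}
U^i(x^i,c^i)=\sum_{x^{-i},c^{-i}}\pi_m(x^{-i}|x^i)\Big(\prod_{j\ne i}\gamma^j(c^j|x^j)\Big)\big[r^i_d(x,s,c)+v^i_c(x^i)\big].
\end{equation}
One such choice of $\gamma$ and of successor triples is stored with $(s,m,v)$.
\end{enumerate}
Starting from a triple in $\cS_1$ and following the stored choices defines a fully mixed profile $\sigma$ of the talk game. Let $\pi[h]\in\Delta(\cX)$ be the exact Bayesian belief under $\sigma$ after the talk history $h$.

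\begin{lemma}\label{lem:back}
The recursion takes $\poly(D/\eps)$ operations, and $\cS_1$ is nonempty. At any talk history $h$ whose next step is $d$, no type $x^i$ with belief $\pi[h](\cdot|x^i)$ can gain more than $\kappa W_d$ by deviating from $\sigma$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lemmas}.
\end{IEEEproof}

\subsection{Forward Recursion}
We now define an assessment $(\beta^*,\mu^*)$ of the original game. From the public actions, the players maintain a history $h$ of the talk game, called the \emph{transcript}, which is initially empty. They also maintain a \emph{ledger} $z_k^i\in\Delta(\cX)$ for each player, with $z_1^i$ uniform. A round is \emph{complete} when all its bits are in $h$. A turn is \emph{under way} if it is unfinished and has either begun or been called under Rule~3 below.

In period $t\in I_k$, the first applicable rule is used.
\begin{enumerate}
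\item \emph{Announcement.} If a turn is under way or round $k$ is incomplete, the next step of the talk game is played. Its owner $j$ draws a bit from $\sigma^j(\cdot|h,x^j)$. It plays action $0$ for bit $0$, and a uniformly random other action for bit $1$. The other players play $0$. The bit shown by the action of $j$ is appended to $h$.
\item \emph{Open play.} If some report of round $k$ was imposed under Rule~3, each player $j$ plays the mixed action $\alpha^j_t(\lambda_k)$.
\item \emph{Scripted play.} Otherwise each player $j$ plays $\bar a^j_t(\lambda_k)$. If someone departs from the script and round $\min\{k+G,K\}$ is incomplete, the next turn of the talk game is \emph{called}. Let $j$ be its owner.
\begin{itemize}
\item If $j$ is among those who departed in this period, the code word of the report nearest to $z_k^j$ in $\ell_1$ distance is appended to $h$ at once. This report is said to be \emph{imposed}.
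\item If not, the turn is under way from period $t+1$.
\end{itemize}
\end{enumerate}
At the end of block $k$ the ledgers are updated by
\begin{align}
y^i_k(x)&=\sum_{t\in I_k\text{ under Rule 2}}\big[R^i_t(x,a_t)-R^i_t(x,\alpha_t(\lambda_k))\big],\label{eq:y}\\
z^i_{k+1}&=\Pi\big(z^i_k+\eta\,y^i_k/L_k\big),\label{eq:z}
\end{align}
where $\Pi$ is the Euclidean projection onto $\Delta(\cX)$.

By induction on $k$, round $k$ is complete after the first $Nb<L_k$ periods of block $k$. All rounds are therefore complete when the tail starts. In the tail, the players follow $\sigma$ and their actions are appended to $h$. In every period the beliefs are
\begin{equation}
\mu_t^{*,i}(x^{-i}|a_{1:t-1},x^i)=\pi[h](x^{-i}|x^i),
\end{equation}
where $h$ is the transcript determined by $a_{1:t-1}$.

Our main result follows by choosing the calendar.

\begin{theorem}\label{thm:main}
For every game of Section~\ref{sec:model} and every $\eps\in(0,1]$, the methodology yields a consistent assessment with either one of the following guarantees, as desired.
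\begin{enumerate}
\item[(a)] $\Gamma_t\le\eps T$ for all $t$, with $D=O(\eps^{-5})$ backward steps. If $T$ is at least the threshold $HL_0=O(\eps^{-5})$, then $D=O(\eps^{-3}\log(2/\eps))$.
\item[(b)] $\Gamma_t\le\eps(T-t+1)$ for all $t$, with $D=O(\eps^{-5}+\eps^{-3}\log(2/\eps)\log T)$ backward steps.
\end{enumerate}
In both cases the strategy profile signals at most $D$ times. The tables that define it are computed in $T\cdot\poly(1/\eps)+\poly(D/\eps)$ arithmetic operations. For time-invariant rewards, $\poly(D/\eps)$ operations suffice, which in case (a) is $\poly(1/\eps)$ for every $T$.
\end{theorem}

\begin{corollary}\label{cor:disc}
Consider the infinite-horizon game with payoffs $(1-\delta)\sum_{t\ge1}\delta^{t-1}R^i(X,A_t)$, where $R^i\in[0,1]$ and $\delta\in(0,1)$. It has a consistent assessment in which no deviation from any information set gains more than $\eps$, measured in these period-one units. This assessment signals at most $\poly(1/\eps)$ times, uniformly in $\delta$.
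\end{corollary}
\begin{IEEEproof}
Both statements are proved in Appendix~\ref{app:main}.
\end{IEEEproof}

The next theorem shows that the bound on signaling cannot hold for exact equilibria, and that it must grow at least polynomially in $1/\eps$. It rests on a game of Zamir~\cite{Za}.

\begin{theorem}\label{thm:lower}
There is a time-invariant two-player game, with two actions per player and $|\cX|=2$, in which for every $T$ any consistent assessment that signals at most $S$ times satisfies
\begin{equation}\label{eq:lower}
\sqrt S\ \ge\ \sqrt T/5-24\,\Gamma_1 .
\end{equation}
In particular, an exact equilibrium needs $S\ge T/25$. For $\eps\le1/240$ and $T=\lfloor(240\eps)^{-2}\rfloor$, the guarantee $\Gamma_1\le\eps T$ needs $S\ge T/100=\Omega(\eps^{-2})$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\section{Remarks}\label{sec:remarks}

\begin{remark}[Idea of the proof]
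The talk game binds a player for a whole block, while the original game lets it leave a predictable script at any time. Imposing its reports for the next $G$ rounds would remove most of the gain. But if the others knew that those reports were going to be imposed, their incentives would no longer be those of the talk game. Rule~3 avoids this difficulty. Each imposed report requires a fresh departure from the script, so after every history the others expect all future reports to follow $\sigma$. Yet a player who wants to exploit a script for long must first push the talk $G$ rounds ahead, and its reports in those rounds are then imposed.
\end{remark}

\begin{remark}
For time-invariant rewards and $T\ge HL_0$, the talk game used in Theorem~\ref{thm:main}(a) depends on $T$ only through a factor that multiplies all rewards. A single profile $\sigma$ therefore serves every such horizon.
\end{remark}

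\begin{remark}\label{rem:none}
The hypothesis of~\cite[Theorem~1]{Va18} can fail, as the following variation on the examples of~\cite{Tang23,Tang24} shows. Let $T=2$, let $x\in\{0,1\}$ be uniform and known only to player~1, and let both action sets be $\{0,1\}$. Put
\[
R^1_1=\tfrac14\big(\mathbf 1\{a^1=a^2\}+\mathbf 1\{a^1=x\}\big),\qquad R^1_2=\mathbf 1\{a^2\ne x\},\qquad R^2_t=1-R^1_t .
\]
Suppose type $x$ first plays $1$ with probability $q_x$, and let $\bar q=(q_0+q_1)/2$. Against a best reply, player~1 gets
\[
\tfrac14\min\{\bar q,1-\bar q\}+\tfrac18(1+q_1-q_0)+\tfrac12(1-|q_1-q_0|).
\]
The unique maximizer is $q_0=q_1=1/2$. The game is constant-sum, so every equilibrium uses it, and on the path the common belief stays at the prior. A structured strategy of player~2 thus ignores $a_1^1$ on the path. If player~2 first plays $1$ with probability $w$, the advantage of action $1$ for type $x$ is then $(w+x-1)/2$. This cannot vanish for both types, so no structured PBE exists.
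\end{remark}

\begin{remark}
The degrees of our polynomials grow with the numbers of players, types and actions, and we have not optimized the constants. The result concerns the dependence on $T$ and $\eps$, and we make no claim of practical efficiency.
\end{remark}

\section{Conclusion}\label{sec:concl}
We showed that approximate perfect equilibria of repeated games with static correlated types and public actions can always be obtained from a talk game whose length is bounded independently of the horizon. A length logarithmic in the horizon suffices when the error is measured per remaining period. Under the guarantee $\Gamma_t\le\eps T$, the number of signaling periods needed in the worst case over horizons is between orders $\eps^{-2}$ and $\eps^{-5}$. Closing this gap, and treating types that change over time, remain open.

\appendices
\section{(Proof of Lemma~\ref{lem:script})}\label{app:script}
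\begin{IEEEproof}
The finite game with rewards $\sum_x\lambda^i(x)R_t^i(x,\cdot)$ has a Nash equilibrium~\cite{Na}. Moving each mixed action by at most $\kappa/(2N)$ in total variation changes each expected reward by at most $\kappa/2$. Hence a grid of $\poly(G)$ profiles contains a solution of~\eqref{eq:nash}, which we find by enumeration.

The script is chosen greedily. Let $f\in\mathbb R^{N|\cX|}$ be the vector of the sums in~\eqref{eq:script} over the periods of $I$ before $t$. Choose $\bar a_t$ to minimize $\|f+R_t(\cdot,a)-R_t(\cdot,\alpha_t(\lambda))\|_2^2$ over $a$. For $a\sim\alpha_t(\lambda)$ the increment has mean zero and entries in $[-1,1]$, so the minimum is at most $\|f\|_2^2+N|\cX|$. At the end of $I$ we have $\|f\|_2\le\sqrt{N|\cX|L}\le\kappa L$.

For time-invariant rewards, use the same $\alpha(\lambda)$ in all periods. Play the profiles $a\in\cA$ in a fixed order, each for a number of periods within $1$ of $L\,\alpha(\lambda)(a)$, these numbers summing to $L$. The error is at most $|\cA|\le\kappa L$, and only the $|\cA|$ numbers are stored. Since $|\Lambda|^N=\poly(G)$, the operation counts follow.
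\end{IEEEproof}

\section{(Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:disc})}\label{app:main}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:cons} and~\ref{lem:gain} in Appendix~\ref{app:lemmas} show that, for any calendar, $(\beta^*,\mu^*)$ is consistent and
\begin{equation}\label{eq:key}
\Gamma_t\le10\kappa T_k+\kappa HL_k\quad(t\in I_k),\qquad \Gamma_t\le\kappa(T-t+1)\quad(t\text{ in the tail}).
\end{equation}

(a) If $T<HL_0$, take $K=0$ and $n=T$. Then $D=T=O(\eps^{-5})$, and~\eqref{eq:key} gives the claim.

Otherwise let $L=\lfloor T/H\rfloor\ge L_0$. Apply the construction to the first $HL$ periods, with $H$ blocks of length $L$ and no tail. In the remaining periods everyone plays $0$ and the beliefs stay unchanged. Uniform trembles in those periods show that consistency is preserved. There are fewer than $H\le\kappa T$ of them, so~\eqref{eq:key} gives $\Gamma_t\le 11\kappa T+\kappa T\le\eps T$. Here $D=HNb=O(\eps^{-3}\log(2/\eps))$.

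(b) Start from $T_1=T$. As long as $T_k\ge HL_0$, put $L_k=\lfloor T_k/H\rfloor$ and $T_{k+1}=T_k-L_k$. The remaining $n$ periods form the tail, and $1\le n<HL_0$. Since $L_k\ge T_k/(2H)$, we have $K\le2H\ln T$, which gives the bound on $D$. For $t\in I_k$ we have $T-t+1\ge T_k-L_k\ge\frac{11}{12}T_k$. Hence
\[
\Gamma_t\le11\kappa T_k\le12\kappa(T-t+1)\le\eps(T-t+1).
\]
The tail is covered directly by~\eqref{eq:key}.

In both cases, actions depend on types only in announcement periods and in the tail. Each such period adds one step to the transcript, so there are at most $D$ of them along any history. The operation counts follow from Lemmas~\ref{lem:script} and~\ref{lem:back}, since $K\le D$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:disc}]
Let $C=1+\ln(2/\eps)$ and $T=\lceil\ln(2/\eps)/(1-\delta)\rceil\le C/(1-\delta)$. Apply Theorem~\ref{thm:main}(a) to the rewards $R_t=\delta^{t-1}R$ with accuracy $\eps/(2C)$. After period $T$, let everyone play $0$ with unchanged beliefs. Any gain is at most $(1-\delta)T\eps/(2C)+\delta^T\le\eps$, and the profile signals $O((C/\eps)^5)$ times.
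\end{IEEEproof}

\section{}\label{app:lemmas}
We use the following elementary fact. If probability measures satisfy $\nu'\ge(1-\rho)\nu$, then their expectations of a function with values in $[0,W]$ differ by at most $\rho W$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:back}]
\emph{Operation count.} Let $\chi=\sum_i|\cX^i|$. A step has at most $2^{Nb}(DP^2+1)^\chi(P+1)^\chi$ triples. For each triple there are at most $P^{\chi B}(P+1)^{\chi|\cA|}$ candidates $(\gamma,(v_c)_c)$ to test. Both $2^{Nb}$ and $P$ are $\poly(D/\eps)$.

\emph{Nonemptiness.} Following Selten~\cite{Se}, treat each information set $(h,x^i)$ of the talk game as a separate agent with the reward of player $i$. Require each agent to put probability at least $1/p$ on each of its moves, which is possible since $p\ge B$. By Nash's theorem this game has an equilibrium $\sigma^\circ$. Let $\pi^\circ_h$ be its Bayesian belief at $h$, and let $V^i_h(x^i)\in[0,W_d]$ be its conditional reward-to-go, where $d$ is the step following $h$.

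Define $U^\circ$ by~\eqref{eq:U}, using $\pi_h^\circ$, $\sigma^\circ(\cdot|h,\cdot)$ and $V_{hc}$. This is the conditional reward from playing $c^i$ and then following $\sigma^\circ$. Every information set has positive probability, so each agent puts exactly $1/p$ on every move that does not maximize $U^\circ$. Therefore
\begin{equation}\label{eq:exact}
\max_{c^i}U^{\circ,i}(x^i,c^i)-\frac{B}{p}W_d\ \le\ V_h^i(x^i)=\sum_{c^i}\sigma^{\circ,i}(c^i|h,x^i)\,U^{\circ,i}(x^i,c^i).
\end{equation}

Round $\sigma^\circ(\cdot|h,\cdot)$ to a grid prescription $\gamma_h$, changing each entry by at most $1/P$. Each entry is then multiplied by a factor in $[1-1/p,1+1/p]$. Round $V_h$ down to a promise $v_h$. Define labels by $m_\emptyset=0$ and $m_{hc}=F(m_h,\gamma_h,c)$.

The number $\vartheta^{-e}$ selected in~\eqref{eq:F} lies between $\gamma^j(c^j|x^j)/\vartheta$ and $\gamma^j(c^j|x^j)$. A likelihood has at most $ND$ factors, so
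\[
\pi_{m_h}(\cdot|x^i)\ \ge\ \Big(\frac{1-1/p}{\vartheta(1+1/p)}\Big)^{ND}\pi_h^\circ(\cdot|x^i)\ \ge\ \Big(1-\frac{3ND}{p}\Big)\pi^\circ_h(\cdot|x^i).
\]
Now replace $\pi_h^\circ,\sigma^\circ,V_{hc},V_h$ in~\eqref{eq:exact} by $\pi_{m_h},\gamma_h,v_{hc},v_h$. The change of belief costs at most $3NDW_d/p$, the change of prescription at most $NW_d/p$, and the two roundings of values at most $2W_d/P$. Since
\[
(B+3ND+N+2)/p\le(6ND+B)/p=\tau,
\]
condition~\eqref{eq:ic} holds. By backward induction, the position of $h$ together with $m_h$ and $v_h$ belongs to $\cS_d$ for every $h$. In particular $\cS_1\ne\emptyset$.

\emph{Incentives.} Let $(s,m,v)$ be the stored triple reached at $h$. By~\eqref{eq:F},
\[
\pi_m(\cdot|x^i)\ge\vartheta^{-ND}\pi[h](\cdot|x^i)\ge(1-\tau)\pi[h](\cdot|x^i).
\]
Hence~\eqref{eq:ic} holds with $\pi[h]$ in place of $\pi_m$ and $2\tau$ in place of $\tau$. Against $\sigma^{-i}$, the posterior of type $x^i$ at any later history $h'$ is $\pi[h'](\cdot|x^i)$, whatever strategy it uses, because its own likelihood cancels.

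Backward induction with the left inequality of~\eqref{eq:ic} now shows that any strategy earns at most $v^i(x^i)+2\tau\sum_{d'\ge d}W_{d'}$. The right inequality shows that $\sigma^i$ earns at least $v^i(x^i)-2\tau\sum_{d'\ge d}W_{d'}$. The difference is at most $4\tau DW_d=\kappa W_d$.
\end{IEEEproof}

\begin{lemma}\label{lem:cons}
For every calendar, $(\beta^*,\mu^*)$ is consistent.
\end{lemma}
\begin{IEEEproof}
For $\xi\in(0,1)$ we define a fully mixed profile $\beta^\xi$. The distribution of the owner in an announcement period, and all distributions in the tail, are already fully mixed. We leave them unchanged. In every other case the distribution prescribed to player $j$ does not depend on $x^j$, and we mix it with the uniform distribution, giving the latter weight $\xi\omega$.

Here $\omega=1$, with one exception. In a scripted period in which a departure by $j$ would impose its report, $\omega=\omega(x^j)>0$ is the probability that type $x^j$, following $\sigma^j$ from the current transcript, announces the code word that would be imposed. Clearly $\beta^\xi\to\beta^*$ as $\xi\to0$.

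Fix a public history, and consider the probability under $\beta^\xi$ of the action of $j$ in one of its periods, as a function of $x^j$.
\begin{itemize}
\item If $j$ announces a bit or moves in the tail, it is the $\sigma^j$-probability of that move, times a positive constant.
\item If the report of $j$ is imposed, it is $\xi\omega(x^j)/|\cA^j|$.
\item In all other cases it is a positive number independent of $x^j$, times $1+O(\xi)$.
\end{itemize}
Multiply over the periods. The likelihood of the actions of $j$ equals the $\sigma^j$-likelihood of its moves in the transcript $h$, times a positive number independent of $x^j$, times a factor that tends to $1$. The numbers independent of types cancel in Bayes' rule, and all $\sigma$-likelihoods are positive. Hence the beliefs under $\beta^\xi$ converge to $\pi[h](\cdot|x^i)$.
\end{IEEEproof}

\begin{lemma}\label{lem:gain}
For every calendar, $(\beta^*,\mu^*)$ satisfies~\eqref{eq:key}.
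\end{lemma}
\begin{IEEEproof}
In the tail the two games coincide, and Lemma~\ref{lem:back} applies. So fix $t\in I_k$, a history $a_{1:t-1}$ with transcript $h$, a type $x^i$ and a deviation $\hat\beta^i$. Write $\E^*$ and $\hat\E$ for the conditional expectations under $\beta^*$ and under $(\hat\beta^i,\beta^{*,-i})$, both starting from the belief $\pi[h](\cdot|x^i)$. Let $J$ be the reward of player $i$ from period $t$ on. Let $J'$ be its talk-game reward from the steps of the final transcript that come after $h$.

\emph{Step 1: the deviation as a strategy of the talk game.} Under $\beta^*$ nobody departs from a script from period $t$ on. So no further report is imposed, and the transcript continues according to $\sigma$.

Under $(\hat\beta^i,\beta^{*,-i})$ only player $i$ departs from scripts, so only its reports can be imposed. Every further move of a player $j\ne i$ in the transcript is thus drawn from $\sigma^j$. Everything else that $j$ does, including the choice of a nonzero action to represent bit $1$, has a distribution that does not depend on types.

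In the talk game, player $i$ can therefore simulate those other actions by private randomization, run $\hat\beta^i$ on the simulated history, and make the moves, imposed or not, that the forward recursion records for it. This gives the same joint law of $X$ and the final transcript. A privately randomized strategy is a mixture of pure strategies, so Lemma~\ref{lem:back} applies to it. The rounds before round $k$ are complete in $h$, and hence
\begin{equation}\label{eq:s1}
\hat\E J'\le\E^*J'+\kappa T_k .
\end{equation}

\emph{Step 2: near and far blocks.} Call block $l$, and round $l$, \emph{far} if $k+G<l\le K$. No turn of a far round has begun or been called before period $t$. Put $J_l=\sum_{t'\in I_l}R^i_{t'}(X,A_{t'})$ and $g_l=g^i_l(X,\lambda_l)$. The blocks and rounds with indices $k,\dots,k+G$ contribute an amount in $[0,(G+1)L_k]$ to each of $J$ and $J'$. The tail contributes equally to both. Thus
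\begin{equation}\label{eq:s2}
\Big|J-J'-\sum_{l\text{ far}}(J_l-g_l)\Big|\le(G+1)L_k .
\end{equation}

Call a period \emph{exceptional} if it is an announcement period or a turn is called in it. Let $e_l$ be the number of exceptional periods in block $l$. Each of them belongs to a turn of round $l$ or later, and each turn accounts for at most $b+1$ such periods. Since $N(b+1)\le\kappa L_l$ for every $l$,
\begin{equation}\label{eq:exc}
\sum_{l\text{ far}}e_l\le\kappa T_k .
\end{equation}

Under $\beta^*$ no far round has an imposed report, and the script is followed in every non-exceptional period of a far block. By~\eqref{eq:script}, $J_l\ge g_l-\kappa L_l-e_l$. Together with~\eqref{eq:s2} and~\eqref{eq:exc}, this gives
\begin{equation}\label{eq:conform}
\E^*J\ge\E^*J'-2\kappa T_k-(G+1)L_k .
\end{equation}

\emph{Step 3: few scripts can be exploited.} From now on we consider play under the deviation. A far block is \emph{open} if its round has an imposed report. It is \emph{lost} if it is not open and has a scripted period in which player $i$ departs and no turn is called. Otherwise it is \emph{kept}. In a kept block the script is followed in all non-exceptional periods. By~\eqref{eq:script} and~\eqref{eq:y},
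\begin{equation}\label{eq:cases}
J_l-g_l\le
\begin{cases}
\kappa L_l+e_l&\text{if block $l$ is kept},\\
y^i_l(X)+e_l&\text{if it is open},\\
L_l&\text{if it is lost}.
\end{cases}
\end{equation}

Suppose block $l$ is lost. By Rule~3, round $\min\{l+G,K\}$ is already complete at some period of block $l$. Every turn of the rounds $l+1,\dots,\min\{l+G,K\}$ was therefore held before its own block began, which happens only if the turn is called. These rounds are far, so the calls took place in period $t$ or later and were caused by departures of player $i$. Hence the report of $i$ was imposed in each of these rounds, and the corresponding blocks are open.

The indices of two lost blocks thus differ by more than $G$. Each lost block other than the first is immediately preceded by $G$ far blocks that are not lost and are at least as long. These groups of blocks are disjoint, so
\begin{equation}\label{eq:lost}
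\sum_{l\text{ lost}}L_l\le L_k+\kappa T_k .
\end{equation}

\emph{Step 4: open blocks give little gain.} We drop the superscript $i$ from $y$ and $z$. Note that $\|y_l\|_\infty\le L_l$, and that $y_l=0$ for a far block that is not open. Fix $x\in\cX$, and let $\phi_l\in[0,2]$ be the squared Euclidean distance from $z_l$ to the point mass at $x$. Projection onto $\Delta(\cX)$ does not increase distances, so~\eqref{eq:z} gives
\[
\phi_{l+1}\le\phi_l+\frac{2\eta}{L_l}\big(z_l\cdot y_l-y_l(x)\big)+\eta^2|\cX| .
\]
The lengths $L_l$ are nonincreasing, so summation by parts gives $\sum_{l\text{ far}}L_l(\phi_l-\phi_{l+1})\le2L_k$. Therefore
\begin{equation}\label{eq:ogd}
\sum_{l\text{ far}}y_l(x)\le\sum_{l\text{ open}}z_l\cdot y_l+|\cX|G^2L_k+\frac{\kappa^2}{2}T_k .
\end{equation}
This holds along every play and for every $x$, and so it holds for $x=X$.

Let block $l$ be open. The imposed report of round $l$ is that of player $i$, and it was imposed in a block $l'$ with $l-G\le l'<l$. Thus $\|\lambda^i_l-z_{l'}\|_1\le\kappa$. One update moves the ledger by at most $\eta\sqrt{|\cX|}$ in Euclidean norm, and so by at most $\eta|\cX|=\kappa^2$ in $\ell_1$ norm. It follows that $\|\lambda^i_l-z_l\|_1\le2\kappa$ and
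\[
z_l\cdot y_l\le\lambda^i_l\cdot y_l+2\kappa L_l .
\]

Whether a period $t'$ of block $l$ falls under Rule~2 is determined by the past. If it does, then given the past, the types and $A^i_{t'}$, the other players' actions have law $\alpha^{-i}_{t'}(\lambda_l)$. By~\eqref{eq:nash}, the contribution of this period to $\lambda_l^i\cdot y_l$ has conditional expectation at most $\kappa$. Hence $\hat\E\sum_{l\text{ open}}\lambda_l^i\cdot y_l\le\kappa T_k$, and~\eqref{eq:ogd} yields
\begin{equation}\label{eq:open}
\hat\E\sum_{l\text{ open}}y_l(X)\le4\kappa T_k+|\cX|G^2L_k .
\end{equation}

\emph{Step 5: conclusion.} Combining \eqref{eq:s2}, \eqref{eq:exc}, \eqref{eq:cases}, \eqref{eq:lost} and \eqref{eq:open} gives
\[
\hat\E J\le\hat\E J'+7\kappa T_k+(G+2+|\cX|G^2)L_k .
\]
With~\eqref{eq:s1} and~\eqref{eq:conform}, we obtain
\[
\hat\E J-\E^*J\le10\kappa T_k+(2G+3+|\cX|G^2)L_k .
\]
Since $G\ge12$, the coefficient of $L_k$ is at most $2|\cX|G^2=\kappa H$.
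\end{IEEEproof}

\section{(Proof of Theorem~\ref{thm:lower})}\label{app:lower}
\begin{IEEEproof}
The game and the order $\sqrt T$ of its value are from~\cite{Za}, and the martingale estimate is from~\cite{AM}. We include both calculations. The state $x\in\{1,2\}$ is uniform and known only to player~1, who chooses a row while player~2 chooses a column. Let
\[
M_1=\begin{pmatrix}3&-1\\-3&1\end{pmatrix},\qquad M_2=\begin{pmatrix}2&-2\\-2&2\end{pmatrix},
\]
and put $R^1(x,a)=(3+M_x(a))/6$ and $R^2=1-R^1$. We measure the reward of player~1 in the units of $M$.

Given a strategy of player~1, let $q_t$ be the posterior probability of state $1$ at the start of period $t$. It is a martingale under any strategy of player~2. Suppose that $q_t=q$ and that the top row is played with probability $(1+u)/2$ in state $1$ and $(1+w)/2$ in state $2$. The left and right columns then give
\begin{equation}\label{eq:cols}
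3qu+2(1-q)w\qquad\text{and}\qquad-qu-2(1-q)w .
\end{equation}

\emph{Player 1 can guarantee $\sqrt T/10$.} Let $\nu=1/(2\lceil\sqrt{2T}\rceil)$. Use $u=\nu/q$ and $w=-\nu/(1-q)$ while $0<q<1$, and $u=w=0$ afterwards. Then $q_t$ is a symmetric random walk with step $\nu$, started at $1/2$ and absorbed at $0$ and $1$. In particular $|u|,|w|\le1$. Both expressions in~\eqref{eq:cols} equal $\nu$ before absorption and $0$ after it. Since $\E(q_T-\frac12)^2\le T\nu^2$, the probability of absorption by period $T$ is at most $4T\nu^2\le\frac12$. The expected total is therefore at least $\nu T/2\ge\sqrt T/10$.

\emph{Player 2 can hold the given strategy of player 1 to $\sqrt S/2$.} Let player~2 choose the left column with probability $(2-q)/4$. By~\eqref{eq:cols}, the conditional expected reward is $q(1-q)(u-w)$. By Bayes' rule, the conditional expectation of $|q_{t+1}-q_t|$ is $q(1-q)|u-w|$. At most $S$ increments of the posterior are nonzero along any play. By the Cauchy--Schwarz inequality, the expected total is at most
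\[
\E\sum_t|q_{t+1}-q_t|\le\sqrt S\,\Big(\E\sum_t(q_{t+1}-q_t)^2\Big)^{1/2}\le\frac{\sqrt S}{2}.
\]

In these units neither player can gain more than $6\Gamma_1$ ex ante. The expected total under the assessment is thus at least $\sqrt T/10-6\Gamma_1$ and at most $\sqrt S/2+6\Gamma_1$. This proves~\eqref{eq:lower}. The two consequences follow by substituting $\Gamma_1=0$ and $\Gamma_1\le\eps T\le\sqrt T/240$.
\end{IEEEproof}

\end{document}
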